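# Local Bahadur Optimality of Sieve Maximum Likelihood: An Exact Criterion under Moment and Entropy Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns Bahadur's criterion for an estimate of $\theta$ to give locally optimal large deviation rates for all functions of $\theta$, with i.i.d. observations and a general parameter space. We impose an exponential moment condition and a bracketing condition on the log-likelihood ratios. An approximate sieve maximum likelihood estimate then meets the criterion if and only if it is consistent at an exponential rate and the sieve contains, up to an error of smaller order, the geometric mixtures of the true density with nearby members of the sieve. No derivatives or linear structure are involved. In any dominated model, and for any estimate, the points at which the criterion holds although the model lacks this geometric property form a set of the first category. Examples include singular analytic models, normal mixtures with bounded locations, bounded regression and density estimation.

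**Key words and phrases:** Bahadur efficiency, geometric mixture, large deviations, maximum likelihood, mixture models, sieves, singular models.

## 1. Introduction

Suppose that we observe independent random elements $Y_1,\dots,Y_n$ whose common law $P_\theta$ has density $p(y;\theta)$ relative to a $\sigma$-finite measure $\mu$. The parameter ranges over an arbitrary set $\Theta$. Put $\ell(\theta,y)=\log p(y;\theta)$ and $L_n(\theta)=n^{-1}\sum_i\ell(\theta,Y_i)$. Given sets $\Theta_n\subset\Theta$ and nonnegative numbers $a_n\to0$, an approximate sieve maximum likelihood estimate (MLE) is any $\hat\theta_n$ with
$$\hat\theta_n\in\Theta_n,\qquad L_n(\hat\theta_n)\ge\sup_{\eta\in\Theta_n}L_n(\eta)-a_n.\tag{1.1}$$
Outer probability is used for nonmeasurable events.

Write $K(Q,Q')=E_Q\log(dQ/dQ')$ and $K(\eta,\theta)=K(P_\eta,P_\theta)$. Let $g$ map $\Theta$ into a space with metric $d$. By Bahadur, Gupta and Zabell (1980), every consistent estimate $T_n$ of $g$ satisfies
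$$\liminf_{n\to\infty}\frac1n\log P_\theta\big(d(T_n,g(\theta))>\varepsilon\big)\ge-b(\varepsilon,\theta),\tag{1.2}$$
where $b(\varepsilon,\theta)=\inf\{K(\eta,\theta):d(g(\eta),g(\theta))>\varepsilon\}$. When $0<b(\varepsilon,\theta)\to0$ as $\varepsilon\to0$, an estimate is locally optimal if it attains this exponent up to a factor tending to one. Bahadur (1983) observed that $g(U_n)$ is locally optimal for every such $g$ as soon as the $\Theta$-valued estimate $U_n$ satisfies
$$\limsup_{t\to0}\ \limsup_{n\to\infty}\ \frac1{nt}\log P_\theta\big(K(U_n,\theta)\ge t\big)\le-1.\tag{1.3}$$
We call $U_n$ *B-optimal at $\theta$* if (1.3) holds. If $K(\cdot,\theta)$ takes arbitrarily small positive values, the choice $g=\min\{K(\cdot,\theta),1\}$ shows that nothing weaker serves all $g$.

Local optimality of the MLE in smooth finite-dimensional models goes back to Bahadur (1960, 1967), and Fu (1982) related the next term to statistical curvature. Kester and Kallenberg (1986) showed that the MLE attains (1.2) itself in exponential families with a convex parameter set, whereas in curved families there is generally no estimate that does. Arcones (2006) obtained large deviation principles for finite-dimensional M-estimates, and Hayashi (2006) treated nonregular location families. The exponential bounds of Golubev and Spokoiny (2009) do not reach the constant in (1.3).

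The closest result to ours is Theorem 4 of Shen (2001), which proves (1.3) for $\hat\theta_n$ in infinite-dimensional spaces. It assumes that the sieve is linearly star-shaped and the log-likelihood is differentiable along segments. The scores must obey two moment expansions, and must have an envelope of product form that shrinks like a power of $K$. These conditions are only sufficient, and Shen notes that they do not cover Bahadur's.

Our main result, Theorem 1, gives a condition that is both necessary and sufficient, under a moment assumption and an entropy assumption. Without a sieve, Shen's hypotheses imply all of ours (Proposition 2). For a genuine sieve the two sets of assumptions are not nested (Remark 3). Theorem 2 shows, with no regularity assumptions, that the same geometric condition on $\Theta$ constrains every estimate outside a set of the first category.

The criterion settles cases that the earlier theorems do not. It gives B-optimality in compact analytic models with singular Fisher information, subject to moment bounds, and for the nonparametric MLE of a normal mixture with bounded locations. It also identifies exactly where B-optimality fails in bounded regression over convex sieves and in Shen's density example.

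Section 2 treats consistency and Section 3 states the theorems. Section 4 contains the examples, and Section 5 the proofs.

## 2. Large Deviation Consistency

Fix $\theta$, and write $P$, $E$ and $p$ for its law, expectation and density. Let $\|\cdot\|$ be the norm of $L_2(P)$, and set
$$K(\eta)=K(\eta,\theta),\qquad f_\eta=\ell(\eta,\cdot)-\ell(\theta,\cdot),\qquad R_\eta=e^{f_\eta}-1,$$
$$B_n(t)=\{\eta\in\Theta_n:K(\eta)\le t\}.$$
Inequalities between functions are meant at every point of $\{p>0\}$. The Hellinger distance is given by $h^2(Q,Q')=\int(\sqrt q-\sqrt{q'})^2d\mu$, and $h^2\le K$. The letters $c$ and $C$ denote positive constants that may change from line to line.

An estimate $U_n$ is *LD-consistent at $\theta$* if $P(K(U_n)\ge\varepsilon)$ tends to zero exponentially fast for each $\varepsilon>0$. This is the form of consistency used in Shen's proof, and (1.3) implies it. It can be checked by the usual Hellinger bracketing argument; compare Wong and Shen (1995).

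**Condition H1)** For each $u>0$ there are $e^{o(n)}$ functions $q\ge0$ with $\int q\,d\mu\le1+u$ such that every $p(\cdot;\eta)$, $\eta\in\Theta_n$, lies everywhere below one of them.

**Condition H2)** There are $\pi_n\in\Theta_n$ and $\alpha>0$ with $\limsup_nE\exp(-\alpha f_{\pi_n})\le1$.

**Condition H3)** $K(\eta)\to0$ whenever $h(P_\eta,P)\to0$.

**Proposition 1.** *Under* H1)–H3)*, $\hat\theta_n$ is LD-consistent at $\theta$.*

We speak of the *compact case* when the following hold:

- $\Theta$ is a compact metric space, and some $\pi_n\in\Theta_n$ converge to $\theta$.
- $p(y;\eta)$ is positive and continuous in $\eta$, and $\int\sup_\eta p(\cdot;\eta)\,d\mu<\infty$.
- For each $\lambda$, the set $\Theta^0=\{\eta:P_\eta=P\}$ has a neighborhood $V$ with $E\sup_{\eta\in V}e^{\lambda|f_\eta|}<\infty$.

Here $h(P_\eta,P)$ is continuous and vanishes only on $\Theta^0$. Conditions H1)–H3) follow by dominated convergence, with suprema over finitely many small balls as the functions $q$.

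## 3. Local Conditions: A Characterization of Optimality

A quantity depending on $\eta\in B_n(t)$ is called $O(t)$ if, for some $C$, its absolute value is at most $Ct$ for all small $t$, all $n\ge n(t)$ and all $\eta\in B_n(t)$. It is $o(t)$ if this holds for every $C>0$. Other orders, and quantities that also depend on $\zeta\in B_n(2t)$, are treated likewise. When $\Theta_n=\Theta$, $o(t)$ simply means $o(K(\eta))$ as $K(\eta)\to0$.

For $K(\eta)<\infty$ and $0\le s\le1$, the geometric mixture $Q_{s,\eta}$ is the law with density
$$Z_s^{-1}\,p(y;\theta)^{1-s}p(y;\eta)^s,\qquad Z_s=Ee^{sf_\eta}.$$
A bracket $[l,v]$ is the set of functions lying between two real measurable functions $l\le v$.

**Condition T)** For each $\lambda>0$, $E\big[f_\eta^2e^{\lambda|f_\eta|}\big]=O(t)$.

**Condition N)** For each $\lambda>0$ there is $t_\lambda>0$ such that, for every $u>0$, the class $\{f_\eta:\eta\in B_n(t_\lambda)\}$ is covered by $e^{o(n)}$ brackets with $\log Ee^{\lambda(v-l)}\le u$.

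**Condition S)** For each $s\in(0,1)$,
$$\inf_{\zeta\in B_n(2t)}h^2(P_\zeta,Q_{s,\eta})=o(t).$$

**Theorem 1.** *Suppose* T) *and* N) *hold at $\theta$. Then an approximate sieve MLE is B-optimal at $\theta$ if and only if it is LD-consistent at $\theta$ and* S) *holds.*

Condition S) becomes linear under a condition of Lindeberg type.

**Condition L)** For all $\lambda,\delta>0$, $E\big[e^{\lambda|f_\eta|};\,|f_\eta|>\delta\big]=o(t)$.

**Corollary 1.** *Suppose* L) *holds. Then* T) *holds,*
$$\|R_\eta-f_\eta\|^2=o(t),\qquad\|R_\eta\|^2=2K(\eta)+o(t),\tag{3.1}$$
*and* S) *is equivalent to*
$$\inf_{\zeta\in B_n(2t)}\|R_\zeta-sR_\eta\|^2=o(t)\quad\text{for each }s\in(0,1).\tag{3.2}$$
*If also* N) *holds and each $\{p(\cdot;\eta):\eta\in\Theta_n\}$ is convex, then every LD-consistent approximate sieve MLE is B-optimal at $\theta$.*

For comparison we recall conditions D1)–D3) of Shen (2001) in the case $\Theta_n=\Theta$. They are read as holding along open segments from $\theta$, which is how the proof there uses them. The set $\Theta$ lies in a linear space and contains $\eta_u=\theta+u(\eta-\theta)$, $0\le u\le1$, whenever $K(\eta)$ is small. Both $k=K(\eta_u)$ and $\ell(\eta_u,y)$ are continuous in $u\in[0,1]$, and $\psi=u\,\partial\ell(\eta_u,\cdot)/\partial u$ exists and is continuous for $0<u<1$. Uniformly as $k\to0$,
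$$-E\psi\ge(2-o(1))k,\qquad E\psi^2\le(2+o(1))k,\qquad|\psi|\le|\Delta(X)|\,W.\tag{3.3}$$
Here $X$ and $W$ are fixed independent variables with $Ee^{aW}<\infty$ for some $a>0$. The function $\Delta$ may depend on $\eta_u$, and satisfies $E\Delta^2(X)\le Ck$ and $\sup|\Delta|\le Ck^{\beta/2}$ for some $\beta>0$.

**Proposition 2.** *Assume these conditions. Assume also that, for small Kullback–Leibler information, either the scores $\psi$ or the functions $f_\eta$ have finite bracketing numbers in $L_1(P)$. Then* L)*,* N) *and* S) *hold.*

When S) fails, one may hope to do better with another estimate. This can succeed only at exceptional points.

**Theorem 2.** *Let $\Theta_n=\Theta$, and give $\Theta$ the Hellinger pseudometric. For any $\Theta$-valued estimate $U_n$, the set of $\theta$ at which $U_n$ is B-optimal and* S) *fails is of the first category.*

*Hence, if* T)*,* N) *and LD-consistency of $\hat\theta_n$ hold everywhere, then outside a set of the first category $\hat\theta_n$ is B-optimal wherever $U_n$ is.*

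**Remarks**

1. Since $K(\eta)=E(f_\eta e^{f_\eta}-e^{f_\eta}+1)$, T) holds whenever the $f_\eta$ are uniformly bounded. Related bounds are used for rates of convergence by Wong and Shen (1995) and Kaji (2026). Condition N) holds in the compact case: take infima and suprema of $f_\eta$ over small balls as brackets. Condition S) resembles the approximability by a cone of Chernoff (1954), but no limiting cone need exist.

2. Bahadur's finite-dimensional conditions give $K(\eta)\asymp|\eta-\theta|^2$ near $\theta$. They also give $|f_\eta-f_\zeta|\le|\eta-\zeta|W$ and $|f_\eta-(\eta-\theta)^{\top}\nabla\ell(\theta,\cdot)|\le|\eta-\theta|^2W$, where $W$ has an exponential moment. Thus L), N) and (3.2) hold, provided $K(\eta)\to0$ forces $\eta\to\theta$.

3. For a genuine sieve, T) restricts the tails of $f_\eta$ at all sieve points near $\theta$. Shen's theorem asks only that its approximating points satisfy $K(\pi_n)\to0$, so we do not claim to contain it in that case. Once T) and N) hold, every sufficient condition must imply S).

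4. The exceptional set in Theorem 2 can be nonempty. Take $N(\theta,1)$ with $\Theta=\{0\}\cup\{2^{-j}:j\ge0\}$. At $\theta=0$, S) fails for $s=3/4$. Let $U_n=2^{-j}$ for the least $j$ with $\bar Y_n\ge2^{-j}(1-1/(j+3))$, and let $U_n=0$ if there is none. The normal tail bound gives (1.3) at $0$. Every other $\theta$ is interior to the set of sample means mapped to it, so (1.3) holds there too.

## 4. Examples

In the compact case, the Cauchy–Schwarz inequality shows that L) follows from
$$P(|f_\eta|>\delta)\le C_\delta K(\eta)^3\quad\text{for each }\delta>0\text{ and small }K(\eta).\tag{4.1}$$

**Example 1. Singular analytic models.** Let $\Theta_n=\Theta$ be a compact subanalytic subset of $\mathbb R^m$, for instance a compact set defined by polynomial inequalities. Assume the compact case. Assume also that $\eta\mapsto R_\eta$ extends to a real-analytic map from a neighborhood of $\Theta^0$ in $\mathbb R^m$ into $L_6(P)$. *Then $\hat\theta_n$ is B-optimal at $\theta$.* The parameter may be unidentifiable or on the boundary, and the Fisher information may be singular.

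We use resolution of singularities in the manner of Watanabe (2009). Intersecting $\Theta$ with a finite union of closed balls gives a compact subanalytic neighborhood $\Theta'$ of $\Theta^0$ in $\Theta$, inside the domain of analyticity. By Theorem 0.1 and Corollary 4.9 of Bierstone and Milman (1988), $\Theta'$ is the image of a compact analytic manifold under an analytic map $\varphi$ with the following property. In suitable coordinates $u$ centered at any point, $\|R_{\varphi(u)}\|^2$ either vanishes identically or equals a monomial $u^{2\kappa}$ times a positive analytic function.

In the second case, for each $w\in L_2(P)$ the analytic function $E[wR_{\varphi(u)}]$ is $O(|u^\kappa|)$, and so is divisible by $u^\kappa$. The Taylor series of $R_{\varphi(u)}$ therefore contains only multiples of $u^\kappa$. Thus, on a closed cube centered at the origin,
$$R_{\varphi(u)}=u^\kappa a(u),$$
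where $a$ is continuous into $L_6(P)$ and $\|a(u)\|\ge c$. Finitely many cubes cover the manifold, so $\|R_\eta\|_6\le C\|R_\eta\|$ on $\Theta'$. Since $\|R\|\le\|R\|_1^{2/5}\|R\|_6^{3/5}$, Pinsker's inequality gives $\|R_\eta\|_6\le C\|R_\eta\|_1\le CK(\eta)^{1/2}$. This proves (4.1).

To check (3.2), take $\zeta=\eta$ if $K(\eta)=0$. Otherwise $\eta=\varphi(u)$ with $|u^\kappa|\le C\sqrt t$, so some coordinate $u_i$ with $\kappa_i>0$ is uniformly small as $t\to0$. Multiply it by $s^{1/\kappa_i}$ to get $u'$, and put $\zeta=\varphi(u')$. Then
$$\|R_\zeta-sR_\eta\|=s|u^\kappa|\,\|a(u')-a(u)\|=o(\sqrt t).$$
Also $K(\zeta)\le\|R_\zeta\|^2\le2s^2t+o(t)$ by (3.1), so $\zeta\in B_n(2t)$. Theorem 1 applies.

An instance is the mixture of a fixed number of laws $N(x_i,I)$ with locations in a cube, whatever the true number of components. There $|f_\eta(y)|\le C(1+|y|)$, and $R_\eta(y)$ is entire in $\eta$ and at most $e^{C(1+|y|)}$ in modulus on bounded sets. Cauchy's estimates give the required analyticity.

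**Example 2. Nonparametric normal mixtures.** Let $\Theta$ consist of all probability measures on $\{x\in\mathbb R^m:|x|\le M\}$, with the weak topology. With $\phi$ the standard normal density, let
$$p(y;\eta)=\int\phi(y-x)\,d\eta(x)=\phi(y)A_\eta(y),\qquad A_\eta(y)=\int e^{x^{\top}y-|x|^2/2}d\eta(x).$$
Take $\Theta_n=\Theta$, which gives the estimate of Kiefer and Wolfowitz (1956), or take all measures on a finite grid whose mesh tends to zero. *Then $\hat\theta_n$ is B-optimal at every mixing distribution.*

Since $e^{-M|y|-M^2/2}\le A_\eta(y)\le e^{M|y|}$, we are in the compact case. The sieve is convex, so only (4.1) needs proof. Let $\tau=-\log K(\eta)$ be large and finite. The difference $p(\cdot;\eta)-p$ is uniformly Lipschitz and has $L_1$-norm at most $(2e^{-\tau})^{1/2}$, so its supremum is at most $Ce^{-c\tau}$.

For a unit vector $v$, the entire function $\Psi(z)=(A_\eta-A_\theta)(zv)$ thus satisfies $|\Psi|\le Ce^{-c\tau}$ on $[-1,1]$, and $|\Psi(z)|\le2e^{M|z|}$ everywhere. Apply Hadamard's three-circles theorem to $\Psi((w+w^{-1})/2)$ on $1\le|w|\le\tau^{5/6}$. For $|w|\le2\tau^{2/3}$ the inner circle has weight at least $1/6$, so
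$$|\Psi(z)|\le\exp(-c\tau/6+C\tau^{5/6}),\qquad0\le z\le\tau^{2/3}.$$
Dividing by $A_\theta$, we see that $R_\eta\to0$ uniformly on $\{|y|\le\tau^{2/3}\}$ as $\tau\to\infty$. The complement has probability at most $\exp(-c\tau^{4/3})$, and (4.1) follows.

Shen's envelope condition fails here. If $\theta$ and $\eta$ are point masses at $0$ and $x\neq0$, then $\psi\to1-\exp(|x|^2/2-x^{\top}y)$ as $u\to1$. The absolute value of this limit has no exponential moment.

**Example 3. Regression with random design.** Let $Y=(X,\theta(X)+\xi)$, where $X$ has a fixed law and $\xi\sim N(0,1)$ is independent of $X$. Let the functions in $\Theta$ take values in $[0,1]$. Suppose that each $\Theta_n$ is convex, that its $L_1$ bracketing entropy is $o(n)$ at every fixed width, and that some $\pi_n\in\Theta_n$ converge to $\theta$ in $L_2$. Put $\Delta=\eta(X)-\theta(X)$, so that $f_\eta=\xi\Delta-\Delta^2/2$ and $K(\eta)=E\Delta^2/2$. *The least squares estimate is B-optimal at $\theta$ if and only if*
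$$E\Delta^4=o(t).\tag{4.2}$$

Conditions T) and N) follow from $|f_\eta-f_\zeta|\le|\eta-\zeta|(X)\,(|\xi|+1)$. For H1), maximize the normal density over each bracket. Conditions H2) and H3) follow from $Ee^{-f_\eta}=Ee^{\Delta^2}$ and $h^2(P_\eta,P)=2E(1-e^{-\Delta^2/8})$.

If (4.2) holds, then $E[f_\eta^4e^{\lambda|f_\eta|}]=o(t)$, which gives L). For $\zeta=\pi_n+s(\eta-\pi_n)$, the difference $f_\zeta-sf_\eta$ equals $s(1-s)\Delta^2/2$ up to a term whose norm vanishes as $n\to\infty$. So (3.2) holds.

Conversely, the $X$-marginal of $Q_{s,\eta}$ has density proportional to $w^2$ relative to the law of $X$, where $w=\exp(-s(1-s)\Delta^2/4)$. Every $P_\zeta$ leaves the law of $X$ unchanged. Hence
$$h^2(P_\zeta,Q_{s,\eta})\ge E(w/\|w\|-1)^2\ge\operatorname{Var}w\ge c\operatorname{Var}(\Delta^2)\ge c(E\Delta^4-4t^2),$$
and S) implies (4.2). We note two special cases.

(a) Let $X$ be uniform on $[0,1]$, and let $\Theta_n=\Theta$ consist of all nondecreasing functions into $[0,1]$. *B-optimality holds exactly when $\theta$ is continuous on $(0,1)$, $\theta(0+)=0$ and $\theta(1-)=1$.* For such $\theta$, $L_2$-convergence of monotone functions implies uniform convergence on $(0,1)$, which gives (4.2). Otherwise, shift a jump slightly, or set $\eta=0$ near $0$, or $\eta=1$ near $1$. Then $|\Delta|\ge c$ wherever $\Delta\ne0$, and (4.2) fails.

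(b) Let $X$ have countably infinite support, and let $\Theta_n=\Theta$ consist of all functions into $[0,1]$. Changing $\theta$ by $1/2$ at one rare value of $X$ shows that (4.2), and with it S), fails at every $\theta$. Since $\Theta$ is compact under $h$, Theorem 2 and Baire's theorem show that *no estimate is B-optimal at all points of this compact convex class.*

**Example 4. Bounded densities.** Let $\Theta$ consist of the $C^1$ densities on $[0,1]$ with values in $[1/2,2]$. Let $\Theta_n=\{\eta\in\Theta:|\eta'|\le c_n\}$, where $c_n\to\infty$ and $c_n=o(n)$. This is Example 2 of Shen (2001), where Theorem 4 of that paper is said to apply at every $\theta$. That assertion needs correction: *$\hat\theta_n$ is B-optimal at $\theta$ if and only if $\max\theta\le e/2$.*

The likelihood ratios are bounded, $\theta\in\Theta_n$ for large $n$, and the sup-norm entropy at a fixed width is $O(c_n)$. So H1)–H3), T) and N) hold, and only S) is in question. The function $q=\theta^{1-s}\eta^s$ has values in $[1/2,2]$, its integral is $Z_s=1-O(t)$, and
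$$\big|q'-s(\theta/\eta)^{1-s}\eta'\big|\le4\max|\theta'|.\tag{4.3}$$

Suppose $\max\theta\le e/2$. Then $s(\theta/\eta)^{1-s}\le se^{1-s}<1$, so $|q'|\le c_n$ for large $n$. With $\alpha=(1-Z_s)/(2-Z_s)$, the density $\zeta=(1-\alpha)q+2\alpha$ lies in $\Theta_n$ and is uniformly within $O(t)$ of $q/Z_s$. Hence $h^2(P_\zeta,Q_{s,\eta})=O(t^2)$. Also $K(\zeta)=K(Q_{s,\eta},P)+O(t^{3/2})\le2t$, by (5.2) below. Thus S) holds.

Suppose instead that $\theta\ge b>e/2$ on an interval $I$. Choose $s<1$ with $s(2b)^{1-s}>1$, and then $w\in(0,1/4)$ so small that
$$s\,\big(b/(\tfrac12+3w)\big)^{1-s}(1-w)^2>1.$$
For small $\tau$, let $\chi$ be a $C^1$ function with values in $[0,1]$. Let it equal one on an interval $J$ of length $\tau$ and vanish outside a subinterval of $I$ of length $2\tau$. Put
$$\omega_n(y)=\tfrac12+w\big(1+\sin(c_ny/w)\big),\qquad\eta=(1-\alpha)\big[(1-\chi)\theta+\chi\omega_n\big]+2\alpha,$$
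with $\alpha$ chosen so that $\int\eta=1$. Then $c\tau\le\alpha\le C\tau$, and so $\eta\in B_n(C\tau)$ for large $n$.

By (4.3) there is $\varrho>1$ such that, for small $\tau$ and large $n$, $q'/Z_s\ge\varrho c_n$ at the points of $J$ where $\cos(c_ny/w)\ge1-w$. These points include disjoint intervals of length $r=c/c_n$ and total length at least $c\tau$. For any $\zeta\in\Theta_n$, the function $q/Z_s-\zeta$ has slope at least $(\varrho-1)c_n$ on each such interval. Its square therefore has integral at least $(\varrho-1)^2c_n^2r^3/12\ge cr$ there. Summing gives $h^2(P_\zeta,Q_{s,\eta})\ge c\tau$, with $c$ free of $\tau$ and $n$. So S) fails.

## 5. Proofs

We shall use the standard identity
$$(1-s)K(Q,P)+sK(Q,P_\eta)=K(Q,Q_{s,\eta})-\log Z_s,\qquad0<s<1.\tag{5.1}$$
It holds for every law $Q$ and every $\eta$ with $Z_s>0$. Taking first $Q=P_\eta$ and then $Q=Q_{s,\eta}$ gives
$$-\log Z_s\le(1-s)K(\eta),\qquad K(Q_{s,\eta},P)\le K(\eta).\tag{5.2}$$

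For $\eta\in B_n(t)$, $\zeta\in B_n(2t)$ and $0\le s\le1$, put
$$g_s=sf_\eta-\log Z_s,\qquad D=f_\zeta-g_s,\qquad G=|f_\eta|+|f_\zeta|+\sqrt t.$$
Thus $e^{g_s}=dQ_{s,\eta}/dP$ and $e^D=dP_\zeta/dQ_{s,\eta}$.

**Lemma 1.** *Assume* T)*. Uniformly in $s$, $\log Z_s=O(t)$, so that $|g_s|\le G$ and $|D|\le G$ for small $t$ and large $n$. For each $\lambda>0$,*
$$E\big[G^2e^{\lambda G}\big]=O(t),\qquad E\big[D^2e^{\lambda G}\big]\le O(\sqrt t)\,h(P_\zeta,Q_{s,\eta}).$$

**Proof.** We have $1\ge Z_s\ge1+sEf_\eta$ and $Ef_\eta=-E(e^{f_\eta}-1-f_\eta)=O(t)$. The first bound follows from T), because $G$ is at most three times its largest term. Next, $|e^{f_\zeta/2}-e^{g_s/2}|\ge|D|e^{-G/2}/2$, so $E[D^2e^{-G}]\le4h^2(P_\zeta,Q_{s,\eta})$. The second bound now follows from
$$E[D^2e^{\lambda G}]\le\big(E[D^2e^{-G}]\big)^{1/2}\big(E[G^2e^{(2\lambda+1)G}]\big)^{1/2}.\qquad\square$$

The next lemma is the change of measure behind Bahadur's bound. In it, $P$ may be any law and $n$ may run through a subsequence.

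**Lemma 2.** *Let $K(Q_n,P)\to\kappa<\infty$. Suppose the $Q_n$ are all equal, or that $\log(dQ_n/dP)$ has bounded variance under $Q_n$. If $\limsup n^{-1}\log P^n(A_n)<-\kappa$, then $Q_n^n(A_n)\to0$.*

**Proof.** For $\delta>0$,
$$Q_n^n(A_n)\le e^{n(\kappa+\delta)}P^n(A_n)+Q_n^n\Big(\frac1n\sum_i\log\frac{dQ_n}{dP}(Y_i)>\kappa+\delta\Big).$$
The first term tends to zero if $\delta$ is small. The second does so by the weak law of large numbers. $\square$

Lemma 3 turns B-optimality into a deterministic statement: projecting a geometric mixture onto the sieve hardly increases its divergence from $P$.

**Lemma 3.** *Assume* T) *and* N)*, and let $\hat\theta_n$ be B-optimal at $\theta$. Fix $0<\gamma\le1/2$. For all small $t$, each $\rho\in(0,t]$ and all large $n$, the following holds. For every $Q=Q_{\sigma,\eta}$ with $\eta\in B_n(t)$ and $\sigma\in[0,1]$, there is $\zeta\in B_n(2t)$ such that*
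$$K(\zeta)\le K(Q,P)+\gamma t+\rho,\qquad K(Q,P_\zeta)\le\inf_{\xi\in B_n(2t)}K(Q,P_\xi)+\rho.\tag{5.3}$$

**Proof.** Take $t$ so small that N) with $\lambda=1$ applies to $B_n(2t)$ and
$$\limsup_nn^{-1}\log P(K(\hat\theta_n)\ge x)\le-x/(1+\gamma),\qquad0<x\le2t.$$
By Lemma 1 we may also assume that, for large $n$, $\|dQ/dP\|\le2$, the variances required in Lemma 2 are bounded, and $Ee^{|f_\xi|}\le2$ on $B_n(2t)$.

Suppose that (5.3) has no solution for $Q=Q_n$ along a subsequence. By (5.2) we may assume $K(Q_n,P)\to\kappa\le t$. Put $x=(1+\gamma)\kappa+\rho/2\le2t$. By Lemma 2, $K(\hat\theta_n)<x$ with $Q_n^n$-probability tending to one.

Cover $\{f_\xi:\xi\in B_n(2t)\}$ by $e^{o(n)}$ brackets, each meeting the class and satisfying $Ee^{v-l}\le e^u$. For small $u$,
$$E_{Q_n}(v-l)\le2\|v-l\|\le2\{2(e^u-1)\}^{1/2}\le\rho/8.$$
Both $|l|$ and $|v|$ are at most $|f_\xi|+v-l$ for some $\xi$. The Cauchy–Schwarz inequality therefore bounds $E_{Q_n}e^{|l|/4}$ and $E_{Q_n}e^{|v|/4}$ by a constant. By Bernstein's inequality, the sample mean of any one $l$ or $v$ deviates from its $Q_n$-mean by more than $\rho/8$ with probability at most $2e^{-cn}$. Hence, with $Q_n^n$-probability tending to one,
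$$\sup_{\xi\in B_n(2t)}\big|L_n(\xi)-L_n(\theta)-E_{Q_n}f_\xi\big|\le\rho/4.$$

Choose a sample for which both events occur, and let $\zeta$ be the value of $\hat\theta_n$. By (1.1), $E_{Q_n}f_\zeta\ge E_{Q_n}f_\xi-\rho/2-a_n$ for all $\xi\in B_n(2t)$. Since $K(Q_n,P_\xi)=K(Q_n,P)-E_{Q_n}f_\xi$, this $\zeta$ solves (5.3) for large $n$, a contradiction. $\square$

**Proof of Proposition 1.** By H3) it suffices to bound the probability that $h^2(P_{\hat\theta_n},P)\ge\varepsilon$. Apply H1) with $\sqrt u=\varepsilon/4$. Keep only those $q$ that lie above some $p(\cdot;\eta)$ with $h^2(P_\eta,P)\ge\varepsilon$. For these,
$$\int\sqrt{pq}\,d\mu\le1-\varepsilon/2+\sqrt u\le e^{-\varepsilon/4}.$$
Once $a_n\le\varepsilon/8$, the event in question implies that $L_n(\pi_n)-L_n(\theta)\le-\varepsilon/8$, or that $n^{-1}\sum_i\log(q/p)(Y_i)\ge-\varepsilon/4$ for some such $q$. By Markov's inequality, these have probabilities at most $e^{-n\alpha\varepsilon/8+o(n)}$ and $e^{-n\varepsilon/8+o(n)}$. $\square$

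**Proof of Theorem 1.** *Sufficiency.* As in Shen (2001), we compare $\hat\theta_n$ with a point slightly closer to $\theta$. Here that point is supplied by S).

Fix $0<\gamma<1/4$. Taylor's formula for $Z_s$ about $s=1$ and T) give
$$\log Z_s\le-(1-s)K(\eta)+(1-s)^2C_0t,$$
with $C_0$ free of $s$. Fix $s\in(0,1)$ with $(1-s)C_0\le\gamma/2$, and put $\lambda=1/(1-s)$. By S) and Lemma 1, each $\eta\in B_n(t)$ has a companion $\zeta\in B_n(2t)$ with $E[D^2e^{(\lambda+1)G}]=o(t)$. By the choice of $\lambda$,
$$\lambda(f_\eta-f_\zeta)=f_\eta+\lambda\log Z_s-\lambda D.$$
Since $E[e^{g_s}(e^D-1)]=0$,
$$E[e^{f_\eta}D]=E[(e^{f_\eta}-e^{g_s})D]-E[e^{g_s}(e^D-1-D)].$$
The two terms are at most $2\|Ge^G\|\,\|D\|$ and $E[D^2e^{2G}]$ in absolute value, so both are $o(t)$. Expanding $e^{-\lambda D}$ to second order gives $Ee^{f_\eta-\lambda D}=1+o(t)$. Hence there is $t_0$ such that, for $t\le t_0$, large $n$ and all $\eta\in B_n(t)$,
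$$\log Ee^{\lambda(f_\eta-f_\zeta)}\le-K(\eta)+\gamma t.\tag{5.4}$$

Decrease $t_0$ so that N), with $2\lambda/\gamma$ in place of $\lambda$, applies to $B_n(2t_0)$. For each $\eta\in\Theta_n$ with $t/2\le K(\eta)\le t$, choose brackets $[l,v]\ni f_\eta$ and $[l',v']\ni f_\zeta$, and put $w=v-l'$. There are $e^{o(n)}$ such functions $w$, and
$$f_\eta-f_\zeta\le w\le f_\eta-f_\zeta+(v-l)+(v'-l').$$
Hölder's inequality with exponents $1/(1-\gamma)$, $2/\gamma$, $2/\gamma$, together with (5.4), gives
$$\log Ee^{(1-\gamma)\lambda w}\le-(1-\gamma)(1-2\gamma)t/2+\gamma u.$$
If $t/2\le K(\hat\theta_n)\le t$, then by (1.1) one of these $w$ has sample mean at least $-a_n$. Apply Markov's inequality, sum over $w$, and let $n\to\infty$ and then $u\to0$. This yields
$$\limsup_nn^{-1}\log P\big(t/2\le K(\hat\theta_n)\le t\big)\le-(1-3\gamma)t/2.$$

For $x<t_0/2$, the event $\{K(\hat\theta_n)\ge x\}$ is covered by $\{K(\hat\theta_n)\ge t_0/2\}$ and the finitely many shells with $t=2x,4x,\ldots\le t_0$. By LD-consistency, the first event has a positive exponent that does not depend on $x$. The left side of (1.3) is therefore at most $-(1-3\gamma)$. Let $\gamma\to0$.

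*Necessity.* LD-consistency follows at once from (1.3). For S), we follow the curve $Q_{\sigma,\eta}$ from $\sigma=1$ down to $\sigma=s$ and show that it stays close to the sieve. The argument is patterned on the invariance theorem of Bony (1969).

Fix $s\in(0,1)$, $A>0$ and $\gamma\in(0,1/2]$, and take $t,\rho,n$ as in Lemma 3. For $\eta\in B_n(t)$ put
$$m(\sigma)=\inf_{\xi\in B_n(2t)}K(Q_{\sigma,\eta},P_\xi),$$
so that $m(1)=0$. Fix $\sigma\in[s,1]$, write $Q=Q_{\sigma,\eta}$, and let $\zeta$ solve (5.3). With $\zeta$ held fixed, put $F(r)=K(Q_{r,\eta},P_\zeta)$. Let $D=f_\zeta-g_\sigma$ and $\bar f=f_\eta-E_Qf_\eta$. Differentiation under the integral, justified by T), gives
$$F(\sigma)=E_Q(e^D-1-D),\qquad F'(\sigma)=-E_Q[\bar fD],$$
$$F''(\sigma)=E_Q\bar f^2-\operatorname{Cov}_Q(\bar f^2,D).$$
The same formulas hold at every point of $[0,1]$. By Lemma 1, $|F''|\le C_1$ on $[0,1]$, uniformly in $\eta$, $\zeta$ and large $n$. Split the derivative as
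$$-F'(\sigma)=E_Q[(e^D-1)\bar f]-E_Q[(e^D-1-D)\bar f].\tag{5.5}$$

Since $g_\sigma-\sigma\bar f$ is constant and $E_Qe^D=1$,
$$K(\zeta)-K(Q,P)=K(P_\zeta,Q)+\sigma E_Q[(e^D-1)\bar f].$$
By (5.3), the first term of (5.5) is thus at most $(\gamma t+\rho)/s$.

In the second term, $e^D-1-D\ge0$, so the set $\{\bar f\ge-A\}$ contributes at most $AF(\sigma)$. On its complement, $|\bar f|\le e^{-2A}e^{3|\bar f|}$, and $|\bar f|\le G+1$ for small $t$. By Lemma 1 the complement contributes at most
$$e^{3-2A}E[G^2e^{5G}]\le C_2e^{-2A}t,$$
where $C_2$ does not depend on $A$ or $\gamma$. Therefore
$$-F'(\sigma)\le AF(\sigma)+\Gamma,\qquad\Gamma=(\gamma t+\rho)/s+C_2e^{-2A}t.$$

Let $\delta=(1-s)/j$ for an integer $j\ge1$, and suppose $\sigma\ge s+\delta$. Since $F(\sigma)\le m(\sigma)+\rho$, Taylor's formula gives
$$m(\sigma-\delta)\le F(\sigma-\delta)\le(1+A\delta)(m(\sigma)+\rho)+\delta\Gamma+C_1\delta^2.$$
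Iterating $j$ times from $\sigma=1$, we get $m(s)\le e^A(j\rho+\Gamma+C_1/j)$. Let $n\to\infty$, then $\rho\to0$, and then $j\to\infty$. For all small $t$,
$$\limsup_n\sup_{\eta\in B_n(t)}m(s)\le\big(\gamma e^A/s+C_2e^{-A}\big)t.$$
Choosing $A$ large and then $\gamma$ small shows that $m(s)=o(t)$. As $h^2\le K$, S) follows. $\square$

**Proof of Corollary 1.** The formula in Remark 1 gives $E[f_\eta^2;|f_\eta|\le1]\le CK(\eta)$. Together with L), this proves T). Splitting at $|f_\eta|=\delta$ and letting $\delta\to0$ then gives $E[|f_\eta|^je^{\lambda|f_\eta|}]=o(t)$ for $j=3,4$. Taylor expansion yields (3.1) and
$$\|e^{sf_\eta/2}-1-sf_\eta/2\|=o(\sqrt t),\qquad0\le s\le1.\tag{5.6}$$
Since $Z_s=1+O(t)$, it follows that $h(P_\zeta,Q_{s,\eta})=\tfrac12\|R_\zeta-sR_\eta\|+o(\sqrt t)$. This proves the equivalence.

In the convex case, LD-consistency provides $\pi_n\in\Theta_n$ with $K(\pi_n)\to0$, and $\|R_{\pi_n}\|\to0$ by T). Take $P_\zeta=sP_\eta+(1-s)P_{\pi_n}$. Then $R_\zeta-sR_\eta=(1-s)R_{\pi_n}$, and $K(\zeta)\le t$ for large $n$ by convexity. So (3.2) holds and Theorem 1 applies. $\square$

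**Proof of Proposition 2.** Fix $\eta$, and write $f_u=f_{\eta_u}$ and $\psi_u$ for the score at $\eta_u$. Consider $0<u<1$ with $k=k(u)$ small.

The variable $W$ is $P_{\eta_u}$-integrable, because $aE_{\eta_u}W\le k+\log Ee^{aW}$. Divide the inequality $E_{\eta_u}(f_u-f_v)\ge0$ by $u-v$ and let $v\uparrow u$. Dominated convergence gives $E_{\eta_u}\psi_u\ge0$. Let $Q^*$ have $P$-density proportional to $e^{\psi_u}$. The envelope in (3.3) makes the terms beyond second order negligible, so
$$0\le K(P_{\eta_u},Q^*)\le k+\log Ee^{\psi_u}\le k+E\psi_u+\tfrac12E\psi_u^2+o(k)\le o(k).$$
Hence $E\psi_u=-2k+o(k)$, $E\psi_u^2=2k+o(k)$ and $h^2(P_{\eta_u},Q^*)=o(k)$. The last relation gives
$$\|e^{f_u/2}-1-\psi_u/2\|=o(\sqrt k).\tag{5.7}$$

The continuous function $H(u)=h^2(P_{\eta_u},P)=2-2Ee^{f_u/2}$ therefore satisfies
$$H(u)=k/2+o(k),\qquad uH'(u)=-E[e^{f_u/2}\psi_u]=k+o(k).$$
So $k/3\le H\le2k/3$ and $uH'\ge H$ as long as $k$ stays below some $\varepsilon_1>0$. If $K(\eta)<\varepsilon_1/2$, continuation from $u=1$ gives $H(u)\le uH(1)$ and $k(u)\le2uK(\eta)$ on all of $[0,1]$.

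Now $f_\eta=\int_0^1\psi_u\,du/u$. By (3.3) and Minkowski's inequality,
$$|f_\eta|\le CK(\eta)^{\beta/2}W,\qquad E[f_\eta^2e^{aW/2}]\le CK(\eta).\tag{5.8}$$
On $\{|f_\eta|>\delta\}$ we have $W\ge c\delta K(\eta)^{-\beta/2}$, and hence $e^{\lambda|f_\eta|}\le o(1)f_\eta^2e^{aW/2}$. This proves L).

By (5.6) and (5.7), $\|f_u-\psi_u\|=o(\sqrt k)$. Therefore
$$\|f_1-f_s/s\|\le\int_s^1\|\psi_u-f_u\|\,u^{-2}du=o(\sqrt t),$$
and (3.2) holds with $\zeta=\eta_s$.

It remains to prove N). Suppose the scores are covered by finitely many brackets $[l_j,v_j]$. Then $\int_{u_0}^1\psi_u\,du/u$ lies between $\sum w_jl_j$ and $\sum w_jv_j$ for some weights $w_j\ge0$ with sum $\log(1/u_0)$. It differs from $f_\eta$ by at most $Cu_0^{\beta/2}W$. Take $u_0$ small, then the brackets narrow, and round the weights to a finite grid. This shows that the $f_\eta$ have finite $L_1$ bracketing numbers under either hypothesis.

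Given $\lambda$, choose $t_\lambda$ so that the envelope $W_\lambda=Ct_\lambda^{\beta/2}W$ from (5.8) satisfies $Ee^{3\lambda W_\lambda}<\infty$. Truncate the brackets at $\pm W_\lambda$. By uniform integrability, $Ee^{\lambda(v-l)}\to1$ as $E(v-l)\to0$. $\square$

**Proof of Theorem 2.** The two-point step below is related to the arguments of Kester and Kallenberg (1986) and Hayashi (2006). Category supplies the local uniformity that it needs.

For integers $j\ge2$ and $m\ge1$, let $A_{jm}$ be the set of $\theta$ such that
$$\limsup_nn^{-1}\log P_\theta(K(U_n,\theta)\ge x)\le-\frac x{1+1/j}\qquad\text{for }0<x\le1/m.$$
The boundary of a closed set is nowhere dense. The union $\mathcal N$ of the boundaries of the closures $\bar A_{jm}$ is thus of the first category. Suppose $U_n$ is B-optimal at some $\theta\notin\mathcal N$. We prove S) at $\theta$.

Fix $s$ and $j$. Then $\theta\in A_{jm}$ for some $m$, and $\theta$ is interior to $\bar A_{jm}$. Take $t\le s/(2m)$ so small that $K(\eta)\le t$ implies $\eta\in\bar A_{jm}$, and fix such an $\eta$. Hölder's inequality gives
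$$\int p^{1-s}\big|p(\cdot;\eta')^s-p(\cdot;\eta)^s\big|\,d\mu\le\Big(\int|p(\cdot;\eta')-p(\cdot;\eta)|\,d\mu\Big)^s.$$
So $Q'=Q_{s,\eta'}$ and its normalizing constant $Z'$ converge to $Q_{s,\eta}$ and $Z_s$ as $\eta'\to\eta$ within $A_{jm}$. By (5.2) we may assume $-\log Z'\le\frac54(1-s)t$. By (5.1),
$$(1-s)K(Q',P)+sK(Q',P_{\eta'})=-\log Z'.$$

Put $\rho=t/(8j)$. The numbers
$$x=(1+1/j)K(Q',P)+\rho,\qquad x'=(1+1/j)K(Q',P_{\eta'})+\rho$$
satisfy $x\le2t$ and $x'\le2t/s\le1/m$. Apply Lemma 2 to $Q'$, once with $P$ and once with $P_{\eta'}$. Under $Q'$, the events $K(U_n,\theta)\ge x$ and $K(U_n,\eta')\ge x'$ both have probability tending to zero. Hence some $\zeta\in\Theta$ has $K(\zeta,\theta)<x\le2t$ and $K(\zeta,\eta')<x'$. Then (5.1) with $Q=P_\zeta$ gives
$$h^2(P_\zeta,Q')\le K(P_\zeta,Q')\le-j^{-1}\log Z'+\rho\le2t/j.$$
Letting $\eta'\to\eta$ shows that the infimum in S) is at most $2t/j$. Since $j$ is arbitrary, S) holds at $\theta$. The second assertion follows from Theorem 1. $\square$
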